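\documentclass{article}

\usepackage{fullpage}
\usepackage{mathtools,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\inner{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Convergence Rate of Log-PCA\\ for Probability Measures}
\author{Claude}
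\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of log-PCA for random probability measures on a bounded convex subset of $\R^m$. The main theorem of Xu, Zhu, Kim and Chen (2026) bounds the error of the parallel-transported empirical covariance operator by a power of the Wasserstein distance between the empirical and population barycenters. The exponent is $2^{-m}$ for smooth transport potentials and $1/2$ for smooth, strongly convex ones. We give one short, elementary proof of both statements. It yields the exponent $1/2$ from smoothness alone, uses no bounds on densities, and invokes no stability theorem for optimal transport maps.
\end{abstract}

\section{Introduction}

Log-PCA summarizes a sample of probability measures by lifting it to the tangent space at its Wasserstein barycenter and diagonalizing the covariance operator of the lifted data \cite{Fletcher,Cazelles}. The empirical barycenter $\bar\nu_n$ differs from the population barycenter $\bar\nu$, so the empirical and population operators act on different spaces. Xu, Zhu, Kim and Chen \cite{XZKC}, who call the method Wasserstein tangential PCA, align the two spaces by parallel transport. Their main result \cite[Theorem~4.2]{XZKC} bounds the remaining error in terms of $\W(\bar\nu_n,\bar\nu)$.

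The central task is to control how the lift of one measure changes when the base point moves. In \cite{XZKC} this is done with Berman's two stability theorems for optimal transport maps \cite{Berman}, which account for the two exponents and for a lower bound on the densities. Our observation is that much less is needed. The lengths of the two lifts are Wasserstein distances, and the triangle inequality already compares them. What remains is a \emph{one-sided} bound on an inner product. This follows from the quadratic upper bound for a smooth function, applied along segments that stay in the domain.

\subsection{Our contribution}

We prove both assertions of \cite[Theorem~4.2]{XZKC} under weaker hypotheses (Theorem~\ref{thm:main}). The whole argument is in Appendices~\ref{app:lemma} and~\ref{app:main}. Beyond the facts needed to define the objects in the statement, it uses elementary inequalities and the law of large numbers and central limit theorem for real random variables.

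The proof also repairs two points of the original argument: a comparison lemma for parallel transport that fails in general, and a sampling term that was not compared with the claimed rate (Remark~\ref{rem:compare}). As a by-product, we obtain the exponent $1$ under strong convexity and the rate $n^{-1/2}$ for Gaussian data (Theorem~\ref{thm:linear}).

\subsection{Related work}

We know of no proof of the main theorem other than the argument in \cite{XZKC}. Like that paper, we follow \cite{CLM} in writing the transported covariance as the covariance of the transported vectors. Santoro and Panaretos \cite{SP} study tangent PCA for flows of Gaussian covariances, using an embedding in place of parallel transport.

Controlling a transport plan through the duality gap of a regular potential is an idea of Ambrosio, reported in \cite{Gigli11} and developed in \cite{LN,MBNW,BM}. The closest result is that of Balakrishnan and Manole \cite[Corollary~2]{BM}, who perturb the source measure and assume only smoothness of the potential. Our inequality~\eqref{eq:gap} is their upper bound on the gap, which we reprove. Their lower bound uses strong convexity of the conjugate potential. This is classical for potentials that are smooth on all of $\R^m$ \cite[Theorem~2.1.5]{Nesterov}, but its proof takes a gradient step that may leave a smaller domain, and the resulting pointwise inequality can fail there \cite{Drori}. We instead step towards a point of the domain, as in the Frank--Wolfe method \cite{FW}.

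Our estimate~\eqref{eq:transport} is a discrete form of the differentiation of a fixed gradient field along a curve, which belongs to the calculus of \cite{AG,Gigli12}. The barycenter equation~\eqref{eq:centered} is due to \cite{AC}, and its derivation here is the descent argument of \cite{ABCM}.

\subsection{Organization of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:pca} fix the definitions. Section~\ref{sec:consistency} states the results, and the Appendix proves them.

\section{Preliminaries on optimal transport}\label{sec:prelim}

Let $M\subset\R^m$ be bounded and convex, with nonempty interior and diameter $R$. Write $\cP(M)$ for the probability measures on $M$ and $\cP_{\ac}(M)$ for the absolutely continuous ones. The inner product and norm of vector fields in $L^2(\mu)$ are $\inner{\cdot,\cdot}_\mu$ and $\norm{\cdot}_\mu$. A function $f\colon M\to\R$ is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz on $M$. Integrating along a segment then gives
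\begin{equation}\label{eq:smooth}
f(x')\le f(x)+\inner{\nabla f(x),x'-x}+\tfrac{\beta}{2}\abs{x'-x}^2,\qquad x,x'\in M.
\end{equation}

\paragraph{Optimal transport maps.}
The squared Wasserstein distance $\W^2(\mu,\nu)$ is the minimum of $\E\abs{X-Y}^2$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. Equivalently, an optimal pair maximizes $\E\inner{X,Y}$. Note that $\W\le R$ on $\cP(M)$. For $\mu\in\cP_{\ac}(M)$, Brenier's theorem \cite{Brenier} says that the optimal pair has the form $Y=T_{\mu\to\nu}(X)$, where $T_{\mu\to\nu}=\nabla\phi_{\mu\to\nu}$ for a convex potential $\phi_{\mu\to\nu}\colon M\to\R$. Put $\log_\mu\nu\coloneqq T_{\mu\to\nu}-\id$, so that $\norm{\log_\mu\nu}_\mu=\W(\mu,\nu)$.

\paragraph{Tangent spaces.}
The space $\Tan_\mu$ is the closure in $L^2(\mu)$ of $\{\nabla\psi:\psi\in C_c^\infty(\R^m)\}$, and $\Pi_\mu$ is the orthogonal projection onto it. No condition is imposed at $\partial M$. With this convention the fields $\log_\mu\nu$ are tangent \cite[Section~8.5]{AGS}, as \cite{XZKC} requires. A Lipschitz gradient $\nabla f$ on $M$ is tangent at \emph{every} $\mu\in\cP(M)$: dilating $f$ about an interior point, mollifying and cutting off approximates $\nabla f$ uniformly on $M$ by gradients of test functions.

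\paragraph{Parallel transport.}
We use the construction of \cite{AG}, as does \cite{XZKC}. For $\mu_0,\mu_1\in\cP_{\ac}(M)$, let $T_t=(1-t)\id+tT_{\mu_0\to\mu_1}$ and let $\mu_t=(T_t)_\sharp\mu_0$ be the geodesic between them. Each $T_t$ is injective outside a $\mu_0$-null set. Hence $\cT_{s,t}g\coloneqq g\circ T_s\circ T_t^{-1}$ is a unitary map $L^2(\mu_s)\to L^2(\mu_t)$ with inverse $\cT_{t,s}$, and
\[
\sP_s^t\coloneqq\Pi_{\mu_t}\cT_{s,t}\colon\Tan_{\mu_s}\to\Tan_{\mu_t}
\]
is a linear contraction with adjoint $\sP_t^s$. Parallel transport is the limit
\begin{equation}\label{eq:P}
P_{\mu_0,\mu_1}g\coloneqq\lim\ \sP_{s_{k-1}}^{s_k}\cdots\sP_{s_0}^{s_1}g
\end{equation}
under refinement of the partition $0=s_0<\dots<s_k=1$. The reversed products define $P_{\mu_1,\mu_0}$. Passing to the limit gives
\begin{equation}\label{eq:adjoint}
\norm{P_{\mu_1,\mu_0}}\le1,\qquad P_{\mu_1,\mu_0}^*=P_{\mu_0,\mu_1}.
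\end{equation}
The limits exist, and are isometries, when the geodesic is regular, that is, when the Lipschitz constant of its velocity field is integrable in time \cite{AG}. As in \cite{XZKC}, a statement involving parallel transport presupposes that it is defined. We make no other use of regularity. Our proofs apply equally to the product over any single partition, which always exists.

\section{Wasserstein tangential PCA}\label{sec:pca}

Let $\nu_1,\nu_2,\dots$ be i.i.d.\ with law $\Omega$ on $\cP_{\ac}(M)$. The population barycenter $\bar\nu$ minimizes $\mu\mapsto\E\,\W^2(\mu,\nu_1)$ over $\cP(M)$, and the empirical barycenter $\bar\nu_n$ minimizes $\mu\mapsto n^{-1}\sum_i\W^2(\mu,\nu_i)$.

Both are absolutely continuous in our setting, so the definitions of Section~\ref{sec:prelim} apply to them. For $\bar\nu_n$ this is the standard fact that a barycenter of finitely many compactly supported, absolutely continuous measures is absolutely continuous \cite{KP,Ma}. For $\bar\nu$ it follows from the smoothness hypothesis below, since the Lipschitz map $T_{\bar\nu\to\nu_1}$ sends Lebesgue null sets to Lebesgue null sets.

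The population and empirical principal modes are the eigenvectors of
\[
\cC_{\bar\nu}\coloneqq\E\bigl[\log_{\bar\nu}\nu_1\otimes\log_{\bar\nu}\nu_1\bigr],
\qquad
\widehat\cC_{\bar\nu_n}\coloneqq\frac1n\sum_{i=1}^n\log_{\bar\nu_n}\nu_i\otimes\log_{\bar\nu_n}\nu_i .
\]
The estimation error is measured in the Hilbert--Schmidt norm for operators on $\Tan_{\bar\nu}$:
\[
\mathcal E_n\coloneqq\norm[\big]{P_{\bar\nu_n,\bar\nu}\,\widehat\cC_{\bar\nu_n}P_{\bar\nu,\bar\nu_n}-\cC_{\bar\nu}}_{\HS}.
\]

\section{Statistical consistency}\label{sec:consistency}

Write $w_n\coloneqq\W(\bar\nu_n,\bar\nu)$. For nonnegative random variables, $A_n=O_p(B_n)$ means that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\Prob(A_n>KB_n)=0.
\]

\begin{theorem}[Convergence rate of the covariance operator]\label{thm:main}
Let $M\subset\R^m$ be bounded and convex. Suppose that, almost surely, each $\nu_i$ is absolutely continuous and $\phi_{\bar\nu\to\nu_i}$ is $\beta$-smooth on $M$. Then
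\[
\mathcal E_n=O_p\bigl(\sqrt{w_n}\bigr),\qquad\text{and in particular}\qquad \mathcal E_n=O_p\bigl(w_n^{2^{-m}}\bigr).
\]
\end{theorem}

This contains \cite[Theorem~4.2]{XZKC}, which also assumes that the densities are bounded below on $M$ and, for the rate $\sqrt{w_n}$, that the potentials are strongly convex. The proof rests on one deterministic inequality.

\begin{lemma}[Change of base point]\label{lem:base}
Let $\mu_0,\mu_1\in\cP_{\ac}(M)$ and $\nu\in\cP(M)$. If $\phi_{\mu_0\to\nu}$ is $\beta$-smooth on $M$, then
\[
\norm[\big]{P_{\mu_1,\mu_0}\log_{\mu_1}\nu-\log_{\mu_0}\nu}_{\mu_0}^2\le4(1+\beta)R\,\W(\mu_0,\mu_1).
\]
\end{lemma}

When strong convexity is available, the same estimates give a faster rate. The next result is not needed for Theorem~\ref{thm:main}. Its second part improves the Gaussian rate $n^{-1/4}$ of \cite[Corollary~4.5]{XZKC}.

\begin{theorem}[Linear rates]\label{thm:linear}
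\leavevmode
\begin{enumerate}
\item[(a)] If the potentials in Theorem~\ref{thm:main} are also $\alpha$-strongly convex for some $\alpha>0$, then $\mathcal E_n=O_p(w_n)$.
\item[(b)] Replace $M$ by $\R^m$, and let $\nu_i=N(0,\Sigma_i)$ be i.i.d.\ with $cI\preceq\Sigma_i\preceq CI$ for constants $0<c\le C$. Then $\mathcal E_n=O_p(w_n)$, and hence $\mathcal E_n=O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original argument]\label{rem:compare}
Lemma~A.1 of \cite{XZKC} asserts that $\norm{P_{\mu_0,\mu_1}g-h}_{\mu_1}\le\norm{\cT_{0,1}g-h}_{\mu_1}$ for all tangent $g$ and $h$. This fails in general. Squaring, replacing $h$ by $\lambda h$ and letting $\lambda\to\pm\infty$ would give $P_{\mu_0,\mu_1}g=\Pi_{\mu_1}\cT_{0,1}g$. Along a regular geodesic both $P_{\mu_0,\mu_1}$ and $\cT_{0,1}$ preserve norms, so $\cT_{0,1}g$ would be tangent. But if $\mu_0$ is uniform on $[0,1]^2$, $T_1(x)=(x_1/2,x_2)$ and $g=\nabla(x_1x_2)$, then $\cT_{0,1}g(x)=(x_2,2x_1)$ has nonzero curl. Estimate~\eqref{eq:transport} takes the place of that lemma.

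In addition, $\mathcal E_n$ contains a sampling error of order $n^{-1/2}$. Absorbing it into a power of $w_n$ requires a \emph{lower} bound on $w_n$, which is not discussed in \cite{XZKC}. The second half of Appendix~\ref{app:main} supplies it.
\end{remark}

\appendix
\section{Technical details}

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:lemma}

\begin{proof}
Write
\[
\phi=\phi_{\mu_0\to\nu},\qquad u=\nabla\phi-\id,\qquad v=\log_{\mu_1}\nu,\qquad w=\W(\mu_0,\mu_1).
\]
We may assume $w>0$. The field $u$ represents $\log_{\mu_0}\nu$. It is also a $(1+\beta)$-Lipschitz gradient on all of $M$, so it is tangent at every point $\mu_t$ of the geodesic.

\medskip\noindent\emph{Step 1: parallel transport barely moves $u$.}
Since $\Pi_{\mu_t}u=u$,
\[
\norm{\sP_s^tu-u}_{\mu_t}\le\norm{\cT_{s,t}u-u}_{\mu_t}=\norm{u\circ T_s-u\circ T_t}_{\mu_0}\le(1+\beta)\abs{t-s}\,w.
\]
The factors in~\eqref{eq:P} are linear contractions, so these errors add along any partition. In the limit,
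\begin{equation}\label{eq:transport}
\norm{P_{\mu_0,\mu_1}u-u}_{\mu_1}\le(1+\beta)w.
\end{equation}

\medskip\noindent\emph{Step 2: a one-sided bound.}
Let $\phi^*(y)=\sup_{x\in M}\{\inner{x,y}-\phi(x)\}$, and consider the duality gap
\[
G(x,y)=\phi(x)+\phi^*(y)-\inner{x,y}\ge0,\qquad x\in M,\ y\in\R^m.
\]
It is $\beta$-smooth in $x$, with gradient $\nabla\phi(x)-y$. By convexity of $\phi$, both $G$ and this gradient vanish when $y=\nabla\phi(x)$.

Take an optimal pair $(X_0,X_1)$ for $(\mu_0,\mu_1)$ and put $Y=X_1+v(X_1)$. The pairs $(X_1,Y)$ and $(X_1,\nabla\phi(X_0))$ both have marginals $\mu_1$ and $\nu$, and the first maximizes the expected inner product. Applying~\eqref{eq:smooth} to $G(\cdot,\nabla\phi(X_0))$ at $X_0$, we therefore get
\begin{equation}\label{eq:gap}
\E\,G(X_1,Y)\le\E\,G\bigl(X_1,\nabla\phi(X_0)\bigr)\le\tfrac\beta2\,\E\abs{X_1-X_0}^2=\tfrac\beta2w^2.
\end{equation}
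Now let $t=w/R\in(0,1]$. The point $X_1+tv(X_1)$ lies between $X_1$ and $Y$, hence in $M$. The gradient of $G(\cdot,Y)$ at $X_1$ is $(u-v)(X_1)$, so~\eqref{eq:smooth} and~\eqref{eq:gap} give
\[
0\le\E\,G\bigl(X_1+tv(X_1),Y\bigr)\le\tfrac\beta2w^2+t\inner{u-v,v}_{\mu_1}+\tfrac\beta2t^2R^2.
\]
Dividing by $t$ yields
\begin{equation}\label{eq:onesided}
\inner{v,v-u}_{\mu_1}\le\beta Rw.
\end{equation}

\medskip\noindent\emph{Step 3: expand the square.}
The lengths $\norm{u}_{\mu_0}=\W(\mu_0,\nu)$ and $\norm{v}_{\mu_1}=\W(\mu_1,\nu)$ are at most $R$ and differ by at most $w$. By~\eqref{eq:adjoint}, \eqref{eq:onesided} and~\eqref{eq:transport},
\begin{align*}
\norm{P_{\mu_1,\mu_0}v-u}_{\mu_0}^2
&\le\norm{v}_{\mu_1}^2+\norm{u}_{\mu_0}^2-2\inner{v,P_{\mu_0,\mu_1}u}_{\mu_1}\\
&=\bigl(\norm{u}_{\mu_0}^2-\norm{v}_{\mu_1}^2\bigr)+2\inner{v,v-u}_{\mu_1}+2\inner{v,u-P_{\mu_0,\mu_1}u}_{\mu_1}\\
&\le2Rw+2\beta Rw+2(1+\beta)Rw=4(1+\beta)Rw.\qedhere
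\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $u_i=\log_{\bar\nu}\nu_i$, $v_i=\log_{\bar\nu_n}\nu_i$ and $\hat u_i=P_{\bar\nu_n,\bar\nu}v_i$. All these vectors have norm at most $R$, and the $u_i$ are i.i.d. Lemma~\ref{lem:base} gives
\[
\norm{\hat u_i-u_i}_{\bar\nu}\le\delta_n\coloneqq2\sqrt{(1+\beta)Rw_n}\qquad(1\le i\le n).
\]
By~\eqref{eq:adjoint}, the transported covariance is $n^{-1}\sum_i\hat u_i\otimes\hat u_i$. Since
$\hat u_i\otimes\hat u_i-u_i\otimes u_i=(\hat u_i-u_i)\otimes\hat u_i+u_i\otimes(\hat u_i-u_i)$, we obtain
\begin{equation}\label{eq:split}
\mathcal E_n\le2R\delta_n+\Delta_n,\qquad\text{where}\quad\Delta_n\coloneqq\norm[\Big]{\frac1n\sum_{i=1}^nu_i\otimes u_i-\cC_{\bar\nu}}_{\HS}.
\end{equation}
Independence gives $\E\Delta_n^2\le R^4/n$. It remains to show that $\Delta_n=O_p(\delta_n)$.

Let $\bar v=n^{-1}\sum_iv_i$. The measure $\rho=(\id+\bar v)_\sharp\bar\nu_n$ lies in $\cP(M)$ by convexity of $M$, and
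\[
\frac1n\sum_{i=1}^n\W^2(\rho,\nu_i)\le\frac1n\sum_{i=1}^n\norm{v_i-\bar v}_{\bar\nu_n}^2=\frac1n\sum_{i=1}^n\W^2(\bar\nu_n,\nu_i)-\norm{\bar v}_{\bar\nu_n}^2.
\]
Minimality of $\bar\nu_n$ forces
\begin{equation}\label{eq:centered}
\bar v=0.
\end{equation}
Hence $\sum_i\hat u_i=0$, and so $\norm{n^{-1}\sum_iu_i}_{\bar\nu}\le\delta_n$.

If $u_1=0$ almost surely, then $\Delta_n=0$. Otherwise fix a unit vector $e\in\Tan_{\bar\nu}$ with $\E\inner{u_1,e}_{\bar\nu}^2>0$, and set $Z_n=n^{-1/2}\sum_i\inner{u_i,e}_{\bar\nu}$. Then $\abs{Z_n}\le\sqrt n\,\delta_n$, so Markov's inequality gives
\[
\Prob(\Delta_n>K\delta_n)\le\Prob\bigl(n\Delta_n^2>K\bigr)+\Prob\bigl(Z_n^2\le1/K\bigr)\le\frac{R^4}{K}+\Prob\bigl(Z_n^2\le1/K\bigr).
\]
If the summands of $Z_n$ are centered, then $Z_n$ converges in law to a nondegenerate normal variable. If not, $\abs{Z_n}\to\infty$ almost surely. In either case the right-hand side tends to $0$ as $n\to\infty$ and then $K\to\infty$. Thus $\Delta_n=O_p(\delta_n)$, and~\eqref{eq:split} gives $\mathcal E_n=O_p(\delta_n)=O_p(\sqrt{w_n})$.

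Finally, $w_n\le R$ and $2^{-m}\le1/2$ imply $\sqrt{w_n}\le R^{1/2-2^{-m}}w_n^{2^{-m}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
(a) We use the notation of Appendix~\ref{app:lemma}. For $x,z\in M$, strong convexity and smoothness give
\[
G\bigl(x,\nabla\phi(z)\bigr)=\phi(x)-\phi(z)-\inner{\nabla\phi(z),x-z}\ge\frac\alpha2\abs{x-z}^2\ge\frac{\alpha}{2\beta^2}\abs{\nabla\phi(x)-\nabla\phi(z)}^2.
\]
Since $Y\sim(\nabla\phi)_\sharp\mu_0$, we have $Y\in\nabla\phi(M)$ almost surely. So~\eqref{eq:gap} implies $\norm{v-u}_{\mu_1}^2\le\beta^3w^2/\alpha$. Step~1 applies equally to the reversed products, whence
\[
\norm{P_{\mu_1,\mu_0}v-u}_{\mu_0}\le\norm{v-u}_{\mu_1}+\norm{P_{\mu_1,\mu_0}u-u}_{\mu_0}\le Lw,\qquad L\coloneqq\sqrt{\beta^3/\alpha}+1+\beta.
\]
The argument of Appendix~\ref{app:main} with $\delta_n=Lw_n$ now gives $\mathcal E_n=O_p(w_n)$.

\medskip\noindent(b) The barycenters are the centered Gaussians whose covariances are the Bures--Wasserstein barycenters. We use \cite[Theorem~2.1 and Corollary~2.1]{KSS}: if $\E\tr\Sigma_1<\infty$ and $\Sigma_1\succ0$ almost surely, then these covariances are positive definite and $\sqrt n\,w_n$ converges in law.

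Write $\bar\nu=N(0,\bar\Sigma)$. Then $\phi_{\bar\nu\to\nu_i}(x)=\frac12x^\top A_ix$, where $A_i\succ0$ and $A_i\bar\Sigma A_i=\Sigma_i$. Testing this identity on an eigenvector shows that each eigenvalue $a$ of $A_i$ satisfies
\[
c/\lambda_{\max}(\bar\Sigma)\le a^2\le C/\lambda_{\min}(\bar\Sigma).
\]
So the potentials are smooth and strongly convex with deterministic constants.

Part~(a) used boundedness of $M$ in three places: integrability of $G$, tangency of $u$, and a bound on the norms of $u_i$ and $v_i$. Here $G$ is quadratic, hence integrable. The field $u$ is the gradient of a quadratic, and cutting off that quadratic shows that $u$ is tangent at every Gaussian measure. Lastly, $\W(\bar\nu,\nu_i)\le r\coloneqq(\tr\bar\Sigma+mC)^{1/2}$ for all $i$. By minimality of $\bar\nu_n$, some $j\le n$ has $\W(\bar\nu_n,\nu_j)\le r$, and then $\W(\bar\nu_n,\nu_i)\le3r$ for all $i$. The proof of~(a) therefore applies with $3r$ in place of $R$. It gives $\mathcal E_n=O_p(w_n)$, and hence $\mathcal E_n=O_p(n^{-1/2})$.
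\end{proof}

\end{document}
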